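\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Near-Optimal Quantum Frank--Wolfe Algorithms\\ for Sparse Vectors and Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex minimization under sparsity constraints in the quantum access models of He and Lui (2025), and improve their bounds for both vectors and matrices.
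Over the $\ell_1$ ball or the simplex in $\R^d$, we give a Frank--Wolfe algorithm that finds an $\eps$-optimal point with $\tO(\sqrt{d/\eps})$ function value queries and gates when $\eps\ge1/d$, plus $\tO(1/\eps^2)$ operations to write down its iterates. Their bound was $\tO(\sqrt d/\eps)$. We also prove that every quantum algorithm needs $\Omega(\sqrt{d/\eps})$ gates, however many queries it makes.
Over the nuclear norm ball in $\R^{d\times d}$, we compute the update direction for a gradient of rank $r$ in time $\tO(d\sqrt{r/\eps}+r^{3/2}/\eps)$, without a spectral gap. Their bounds were $\tO(rd/\eps^2)$ and $\tO(\sqrt r\,d/\eps^3)$, with further instance-dependent factors. Both terms of our bound are necessary in their state-preparation model.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cD}f(x),
\end{equation}
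where $f$ is smooth and convex, and $\cD$ is a high-dimensional set with sparse or low-rank extreme points. Sparse regression and matrix completion are standard examples. The Frank--Wolfe (FW) method \cite{FW,Jaggi} solves \eqref{eq:problem} to precision $\eps$ in $O(k)$ steps, where $k=C_f/\eps$ and $C_f$ is the curvature of $f$. It needs no projection, but every step must search $\cD$ for a good direction.

He and Lui \cite{HL} accelerated this search on a quantum computer. On the $\ell_1$ ball they run quantum maximum finding once per step, for a total of $\tO(\sqrt d\,k)$ queries and gates. They also observe that Jordan's gradient algorithm \cite{Jordan} lowers the query count to $O(k)$, at a price of $\tO(d)$ gates per step. That second route can be pushed further with faster first-order methods \cite{Nesterov,Aug}, including the $\tO(\eps^{-1/3})$-query methods found in 2026 \cite{Loginov,MBGM}. Its running time, however, remains at least linear in $d$. On the nuclear norm ball, the two algorithms of \cite{HL} depend on a singular value gap or on the starting vector. No lower bounds are given in \cite{HL}, which leaves the following question.

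\medskip
\textit{How much time does a quantum computer need for these problems, as a joint function of the dimension and the precision?}
\medskip

\textbf{Contributions.} For the vector domain (Table~\ref{tab:V}):
\begin{itemize}
\item We solve \eqref{eq:problem} over the $\ell_1$ ball and the simplex with $\tO(\sqrt{dk}+k)$ queries and gates (Theorem~\ref{thm:V}). For $k\le d$ this saves a factor $\sqrt k$ over Theorems 1 and 2 of \cite{HL}. The algorithm is projection-free and its output is $O(k)$-sparse. The saving extends to latent group norms (Corollary~\ref{cor:group}).
\item Every quantum algorithm needs $\Omega(\sqrt{dk})$ gates when $k\le d$, even if queries are free (Theorem~\ref{thm:Vlow}). Writing down the iterates takes a further $\tO(k^2)$ operations, both here and in \cite{HL}, whose gate count leaves them out. With that accounting our bound is optimal up to logarithms for $d\ge k$. With everything charged, it is optimal for $d\ge k^3$.
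\item The main idea is to replace the search for the best direction by sampling from Clarkson-type weights \cite{Clarkson}, with one weight vector for each scale of progress. The weights change so rarely that the quantum work can be shared among many steps.
\end{itemize}
For the matrix domain (Table~\ref{tab:M}), let $M$ be the gradient, $r$ its rank and $\delta=\eps/\sigma_1(M)$. Let $\rho=\|M\|_F^2/\sigma_1(M)^2\le r$ be its stable rank.
\begin{itemize}
\item We compute the update direction in time $\tO(d\sqrt{\rho/\delta}+\rho^{3/2}/\delta)$ (Theorem~\ref{thm:M}). This is always $\tO(\sqrt r\,d/\delta)$, and improves Theorems 3 and 4 of \cite{HL}. The main idea is to use sharp spectral filters only during tomography in $\tO(\rho)$ dimensions.
\item This bound is optimal up to logarithms in the dimension, rank and precision simultaneously, in the access model of \cite{HL} (Theorem~\ref{thm:Mlow}).
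\end{itemize}

We do not improve the query count of the dense-gradient methods. Our gain over them is in time: for $d\ge k^2$, our entire run costs no more, up to logarithms, than one dense gradient. For matrices, the closest other work is by Chen, Gily\'en and de Wolf \cite{CGW}, who combine spectral filters with tomography under an eigenvalue gap assumption.

Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:V} and~\ref{sec:M} treat vectors and matrices, and Section~\ref{sec:end} concludes. Appendix~\ref{app:A} states the quantum tools and credits the ideas we borrow. All proofs are in Appendix~\ref{app:B}.

\begin{table}[t]\centering\small
\caption{Total cost over the $\ell_1$ ball, omitting logarithms and the writing of sparse iterates. Here $k=C_f/\eps\le d$. The smoothness constants in $\ell_1$ and $\ell_2$ are $L_1$ and $L$, so $C_f\le4L_1\le4L$.}\label{tab:V}
\begin{tabular}{|l|c|c|}\hline
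\textbf{Algorithm}&\textbf{Queries}&\textbf{Time}\\\hline
Classical FW \cite{Jaggi}&$dk$&$dk$\\
Quantum FW \cite[Theorem 1]{HL}&$\sqrt d\,k$&$\sqrt d\,k$\\
Quantum FW \cite[Theorem 5]{HL}&$k$&$dk$\\
Jordan gradients with \cite{Nesterov}&$\sqrt{L_1/\eps}$&$d\sqrt{L_1/\eps}$\\
Jordan gradients with \cite{Loginov,MBGM}&$(L/\eps)^{1/3}$&at least $d$ per query\\\hline
\textbf{Theorem~\ref{thm:V}}&$\sqrt{dk}$&$\sqrt{dk}$\\
\textbf{Lower bound (Theorem~\ref{thm:Vlow})}&any number&$\Omega(\sqrt{dk})$\\\hline
\end{tabular}
\end{table}

\begin{table}[t]\centering\small
\caption{Time for one update over the nuclear norm ball, omitting logarithms and gradient evaluation. The parameter $\gamma'_{\min}$ of \cite{HL} depends on the starting vector.}\label{tab:M}
\begin{tabular}{|l|c|}\hline
\textbf{Algorithm}&\textbf{Time}\\\hline
Lanczos method, see \cite{Jaggi}&$d^2\sqrt{\sigma_1/\eps}$\\
\cite[Theorem 3]{HL}&$r\sigma_1^3d/((\sigma_1-\sigma_2)\eps^2)$\\
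\cite[Theorem 4]{HL}&$\sqrt r\sigma_1^4d/((1-\sigma_1)(\gamma'_{\min})^3\eps^3)$\\\hline
\textbf{Theorem~\ref{thm:M}, tight by Theorem~\ref{thm:Mlow}}&$d\sqrt{r\sigma_1/\eps}+r^{3/2}\sigma_1/\eps$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Assumptions}

Let $f^*=\min_\cD f$, and call $f(x)-f^*$ the \emph{gap} of $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The notation $\tO$ hides factors polylogarithmic in the size and precision parameters and in $1/p$, where $p$ is the failure probability. Numbers are fixed-point words of polylogarithmic length. As in \cite{HL}, we ignore rounding in arithmetic.

\begin{assumption}\label{as:f}
The set $\cD$ is compact and convex, and $f$ is convex and differentiable. We know a number $C$ such that, for all $x,a\in\cD$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:curv}
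f(x+\gamma(a-x))\le f(x)-\gamma\ip{\nabla f(x),x-a}+C\gamma^2/2.
\end{equation}
\end{assumption}
The least such $C$ is the curvature $C_f$. From now on $0<\eps\le C$ and $k=C/\eps$.

\subsection{The Classical Frank--Wolfe Step}

An FW step replaces $x$ by $x+\gamma(a-x)$ for some $a\in\cD$. Suppose step $t$ uses $\gamma=2/(t+2)$ and a point $a$ that minimizes $\ip{\nabla f(x),a}$ to within $C/(t+2)$. Then the gap after $t\ge1$ steps is at most $4C/(t+2)$ \cite[Theorem 1]{Jaggi}. Hence $O(k)$ linear subproblems, each solved to precision $\Theta(\eps)$, suffice. We keep this outer loop for matrices and replace it for vectors.

\section{Quantum Frank--Wolfe over Vectors}\label{sec:V}

\subsection{Sparsity Constraints}

\textbf{Quantum access model.}
\begin{assumption}\label{as:U}
We can apply $U_f:\ket x\ket b\mapsto\ket x\ket{b+f(x)}$ and its inverse.
\end{assumption}
The argument $x$ is held in one of several disjoint \emph{point registers}. Each has $d$ cells that start at zero, and the register is chosen classically. \emph{Time} counts queries, one- and two-qubit gates, computational-basis measurements, classical operations, and \emph{addressed additions}
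\[
\ket i\ket b\ket x\mapsto\ket i\ket b\ket{x+be_i}.
\]
In both maps, $i$ and $b$ lie in ordinary workspace. The addressed addition also has unit cost in \cite[proof of Lemma 3]{HL}. If $U_f$ instead accepts a list of index--value pairs, this gate just writes one more pair, and our vector algorithm needs no quantum random access.

\textbf{Scores.} Rescale $f$ so that $C=1$ and $k=1/\eps$. Write $\cD=\operatorname{conv}(\cA_1\cup\dots\cup\cA_N)$ with compact sets $\cA_i$, whose elements are called atoms. For the $\ell_1$ ball and the simplex, each $\cA_i$ is a single vertex and $N=O(d)$. By repeating sets, we may take $N$ to be a power of two. A \emph{score} is a deterministic rule giving a number $u_i(x)$ and an atom $a_i(x)\in\cA_i$ such that
\begin{equation}\label{eq:score}
\max_{a\in\cA_i}\ip{\nabla f(x),x-a}-\eps/8\ \le\ u_i(x)\ \le\ \ip{\nabla f(x),x-a_i(x)}.
\end{equation}

\begin{lemma}[Score circuit]\label{lem:score}
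Let $\cA_i=\{a_i\}$, where $a_i$ is a signed coordinate vector, and let $\sigma=\eps/4$. Then
$u_i(x)=[f(x)-f((1-\sigma)x+\sigma a_i)]/\sigma$
is a score. If $f(x)$ is known and a point register holds $(1-\sigma)x$, then $u_i(x)$ can be computed in superposition over $i$ with $O(1)$ queries and $\tO(1)$ time, leaving that register unchanged.
\end{lemma}

\textbf{Weights at many scales.} Suppose the gap is at most $h$, where $\eps<h\le1$. Set
\[
J=\Big\lceil\log_2\frac8{\sqrt h}\Big\rceil,\quad \tau_j=\frac{2^jh}8,\quad \beta=\frac h{2^{11}},\quad \Lambda=2(J+1)(\log_2N+2),\quad K=\Big\lceil\frac\Lambda\beta\Big\rceil .
\]
For each scale $j=0,\dots,J$ we keep a list $\cL_j$ of past iterates, called \emph{checkpoints}, with repetitions allowed. The list defines weights, which are never written out:
\[
V_j(y)=\{i:u_i(y)\ge\tau_j\},\quad c_j(i)=\#\{y\in\cL_j:i\in V_j(y)\},\quad w_j(i)=2^{c_j(i)},\quad W_j=\sum_iw_j(i).
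\]
A \emph{sampler} for scale $j$ returns each $i$ with probability at least $w_j(i)/(2W_j)$, conditionally on the past. Algorithm~\ref{alg:halve} uses such samplers to halve the gap.

\begin{algorithm}[t]
\caption{\textsc{Halve}$(x,h)$}\label{alg:halve}
\begin{algorithmic}[1]
\State Start with empty lists $\cL_0,\dots,\cL_J$.
\For{$t=1,\dots,K$}
\State Draw $i$: use sampler $j$ with probability $2^{-j-2}$ ($0\le j\le J$), and otherwise draw uniformly.
\State For each $j$ independently, append $x$ to $\cL_j$ with probability $2^j\beta$.
\State If $u_i(x)\ge\tau_0$, set $x\gets x+\gamma(a_i(x)-x)$ with $\gamma=\min\{1,u_i(x)/2\}$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

Let $n_j$ be the number of calls to sampler $j$. At the end of the run, put $R_j=|\cL_j|$ and $Z_j=\sum_{y\in\cL_j}|V_j(y)|$.

\begin{lemma}[Halving the gap]\label{lem:halve}
If the initial gap is at most $h$, then Algorithm~\ref{alg:halve} ends with gap at most $h/2$ with probability at least $3/4$. Every move lowers $f$ by at least $h^2/256$. At the end, for each $j$,
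\[
\E\ln(W_j/N)\le1,\qquad \E Z_j\le2^{-j}N,\qquad \E R_j\le2^{j+1}\Lambda,\qquad \E n_j\le2^{-j}K .
\]
\end{lemma}

\textbf{Quantum sampler.} Scale $j$ has about $2^j$ checkpoints and supplies about $2^{-j}/h$ samples. The product of these numbers is about $1/h$ at every scale, and it governs the quantum cost. Evaluating one weight requires a pass over a whole list. The bound on $Z_j$ shows that such passes are rarely needed.

\begin{lemma}[Amortized sampling]\label{lem:sample}
Suppose all $c_j(i)$ stay below a known bound $c_{\max}=\tO(1)$. Except with inverse polynomial probability, sampler $j$ can be implemented throughout the run with
\[
\tO\Big(\sqrt{R_j+n_j}\,\big(\sqrt{R_jN}+R_j\sqrt{Z_j}\big)+n_j\Big)
\]
score evaluations and other operations.
\end{lemma}

\begin{algorithm}[t]
\caption{Quantum Frank--Wolfe with amortized sampling}\label{alg:main}
\begin{algorithmic}[1]
\State Take any atom $x$. Find $i$ maximizing $u_i(x)$ by quantum maximum finding, and set $x\gets a_i(x)$.
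\For{$h=1,\frac12,\frac14,\dots$ while $h>\eps$}
\For{$\lceil\log_2(2\log_2(2k)/p)\rceil$ repetitions}
\State Set $x\gets\textsc{Halve}(x,h)$, using the samplers of Lemma~\ref{lem:sample}.
\State If that run exceeds a budget of $\tO(\sqrt{N/h}+1/h)$, stop it and keep its current iterate.
\EndFor
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\textbf{Convergence analysis.} The three lemmas give our main result.

\begin{theorem}[Quantum FW over the $\ell_1$ ball and the simplex]\label{thm:V}
Let $\cD$ be the $\ell_1$ ball or the simplex in $\R^d$, under Assumptions~\ref{as:f} and~\ref{as:U}. With probability at least $1-p$, Algorithm~\ref{alg:main} returns $x\in\cD$ with $f(x)-f^*\le\eps$, using
\[
\tO\big(\sqrt{dk}+k\big),\qquad k=C/\eps,
\]
queries to $U_f$ in total. Its time obeys the same bound, plus $\tO(k^2)$ for writing the iterates. The supports of all iterates together contain $O(k)$ coordinates.
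\end{theorem}

All queries are at feasible points, and no Euclidean smoothness constant is needed. The price is memory: we keep $\tO(\sqrt k)$ point registers at a time, whereas \cite{HL} keeps $O(1)$.

\subsection{Extension to Atomic Sets}

The proof uses only \eqref{eq:score}. On any domain with a score, it gives a bound of $\tO(\sqrt{Nk}+k)$ score evaluations. For the unit ball of a latent group norm, $\cA_i$ is the unit $\ell_{p_i}$ ball on the $i$th group of coordinates. As in \cite{HL}, the groups are accessible in superposition.

\begin{corollary}[Latent group norms]\label{cor:group}
Suppose there are $N$ groups, each of size at most $g$, and $\nabla f$ is $L$-Lipschitz on $\R^d$ for a known $L$. Then $\tO(g(\sqrt{Nk}+k))$ queries to $U_f$ give an $\eps$-optimal point with probability at least $1-p$.
\end{corollary}
The corresponding bound in \cite[Theorem 6]{HL} is $\tO(g\sqrt N\,k)$.

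\subsection{A Matching Lower Bound}

One dense query can reveal a whole gradient, so counting queries cannot show that Theorem~\ref{thm:V} is optimal. We bound the work of preparing the queries instead. Let $n_{\rm add}$ be the number of addressed additions. Let $n_{\rm co}$ be the number of distinct coordinates $i\in[d]$ whose cell, in some point register, is touched by an operation other than a query or an addressed addition.

\begin{theorem}\label{thm:Vlow}
There is a constant $c>0$ such that the following holds for $1/d\le\eps\le c$. Suppose a quantum algorithm finds an $\eps$-optimal point of the $\ell_1$ ball, or of the simplex, with probability at least $2/3$ for every convex $f$ with $1$-Lipschitz gradient (so $C_f\le4$). Then, in the worst case,
\[
n_{\rm add}+n_{\rm co}=\Omega\big(\sqrt{d/\eps}\big),
\]
regardless of the number of queries. In particular, its time is $\Omega(\sqrt{d/\eps})$, even if rewriting previously used coordinates is free.
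\end{theorem}

\section{Quantum Frank--Wolfe over Matrices}\label{sec:M}

Now let $\cD=\{X\in\R^{d\times d}:\|X\|_{\rm tr}\le1\}$, and let $M=\nabla f(X)\ne0$ have rows $M_i$. If unit vectors $u,v$ satisfy
\begin{equation}\label{eq:pair}
u^\top Mv\ge(1-\delta)\sigma_1(M),
\end{equation}
then $-uv^\top$ solves the linear subproblem to within $\delta\sigma_1(M)$. As in \cite{HL}, we take the gradient as already stored and study the cost of finding $u$ and $v$.

\begin{assumption}[{\cite[Assumption 4]{HL}}]\label{as:M}
Unitaries satisfying
\[
U_{\rm row}\ket i\ket0=\ket i\sum_j\frac{M_{ij}}{\|M_i\|}\ket j\quad(M_i\ne0),\qquad
U_{\rm norm}\ket0=\sum_i\frac{\|M_i\|}{\|M\|_F}\ket i
\]
can be applied in time $\tO(1)$, as can their inverses and controlled versions.
\end{assumption}
In this section the algorithm also has quantum random access to its own memory, as in \cite{vACGN}.

\subsection{Top Singular Vectors by Compressed Tomography}

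\textbf{The method.} A filter that isolates the top singular values at relative resolution $w$ costs about $\sqrt\rho/w$. Tomography in $\R^d$ to error $\sqrt\delta$ needs about $d/\sqrt\delta$ state preparations. Combining the two directly, with $w=\delta$, would cost $d\sqrt\rho/\delta^{3/2}$ even from a good starting vector.

We avoid this by describing vectors near the top of the spectrum with only $\tO(\rho)$ coefficients. In these coordinates we first find a good starting vector. We then repeatedly relearn the vector and pass to a coarser filter. Only the coarsest filter is used in the $d$-dimensional tomography.

\begin{theorem}[Update over the nuclear norm ball]\label{thm:M}
Under Assumption~\ref{as:M}, let $0<\delta\le1/2$ and $\rho=\|M\|_F^2/\sigma_1(M)^2$. With probability at least $1-p$, a quantum algorithm outputs classical unit vectors satisfying \eqref{eq:pair} in time
\[
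\tO\big(d\sqrt{\rho/\delta}+\rho^{3/2}/\delta\big).
\]
The algorithm need not know $\rho$.
\end{theorem}

\textbf{Convergence analysis.} The proof also estimates $\sigma_1(M)/\|M\|_F$, and the data structure behind Assumption~\ref{as:M} stores $\|M\|_F$. We can therefore choose $\delta=\Theta(\min\{1,\eps/\sigma_1(M)\})$. By Section~\ref{sec:pre}, $O(k)$ such updates give an $\eps$-optimal matrix. This is the entry in Table~\ref{tab:M}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:Mlow}
Let $r_0\le r\le d$, where $r_0$ is an absolute constant, and let $0<\delta\le1/144$. Suppose an algorithm accesses $M$ only through the unitaries of Assumption~\ref{as:M}. Suppose it achieves \eqref{eq:pair} with probability at least $2/3$ for every nonzero $M$ of rank at most $r$ and every valid choice of these unitaries. Then its worst-case number of calls is
\[
\Omega\bigg(\frac{d\sqrt{r/\delta}+r^{3/2}/\delta}{\log(d/\delta)}\bigg).
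\]
\end{theorem}
The hard matrices have $\sigma_1=\Theta(1)$, $\rho=\Theta(r)$ and known Frobenius norm. The theorem does not cover algorithms that can also read individual entries of $M$.

\section{Conclusion and Future Work}\label{sec:end}

Sharing quantum work across Frank--Wolfe steps lowers the cost of sparse convex optimization from $\sqrt d\,k$ to $\sqrt{dk}$, and no quantum algorithm does substantially better. For the nuclear norm ball we have determined the cost of one update in the state-preparation model. It remains open whether optimal time and optimal query count can be attained together for vectors, and how far the $k^2$ cost of writing iterates can be reduced. For matrices, the cost of a whole run and the effect of entry access also remain open.

\appendix
\section{Tools and Discussion}\label{app:A}

\subsection{Tools from Quantum Computation}

In the following facts, failure probabilities and implementation errors can be made inverse polynomial at polylogarithmic cost. Our algorithms make polynomially many calls, so these errors change the output distribution negligibly. We therefore treat prepared states and encodings as exact.

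\begin{fact}[\cite{BHMT,GSLW,DH}]\label{f:amp}
Suppose a circuit of cost $T$ prepares a state whose marked part has squared norm $\pi$.
\begin{enumerate}
\item[(a)] One can estimate $\sqrt\pi$ to additive error $\eta$ at cost $\tO(T/\eta)$. Hence, if $\pi=0$ or $\pi\ge\pi_0$ for a known $\pi_0$, one can estimate $\pi$ within a factor $e^{\pm\zeta}$ at cost $\tO(T/(\zeta\sqrt{\pi_0}))$.
\item[(b)] If $\pi\ge\pi_0$, a unitary circuit of cost $\tO(T/\sqrt{\pi_0})$ prepares the normalized marked part.
\end{enumerate}
Also, the largest of $N$ values can be found with $\tO(\sqrt N)$ evaluations and gates.
\end{fact}

A matrix or vector is \emph{encoded at cost $T$} if, after division by a known constant, it is a specified block of a unitary that runs in time $T$.

\begin{fact}[\cite{GSLW}]\label{f:qsvt}
Sums, products and transposes of a constant number of encoded real matrices are encoded at the sum of their costs, up to a factor $\tO(1)$. A stored vector of norm $O(1)$ is encoded at cost $\tO(1)$ after nearly linear preprocessing. If $A$ is encoded at cost $T$, then:
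\begin{enumerate}
\item[(a)] If $\|A\|=O(\alpha)$ for a known $\alpha\le1$, then $A/\alpha$ is encoded at cost $\tO(T/\alpha)$.
\item[(b)] If $\|A^{-1}\|=O(1)$, then $A^{-1}$ is encoded at cost $\tO(T)$.
\item[(c)] If $\|A\|\le1$ and $0<a<b\le1$, there is a function $\phi:[0,1]\to[0,1]$, equal to $0$ on $[0,a]$ and to $1$ on $[b,1]$, such that $\phi(\sqrt{A^\top A})$ is encoded at cost $\tO(T/(b-a))$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Proposition 22 and Theorem 23]{vACGN}}]\label{f:tomo}
A vector $y\in\R^q$ encoded at cost $T$ can be estimated to Euclidean error $\eta\le1$ in time $\tO(Tq/\eta)$.
\end{fact}
The cited results concern normalized states. To obtain this form, encode $(y,1)$ and normalize it by Fact~\ref{f:amp}(b). Then run tomography and divide by the last coordinate, which has magnitude $\Omega(1)$.

\subsection{Extended Related Work}

Quantum search inside Frank--Wolfe goes back to Chen and de Wolf \cite{CW}, who treated the Lasso. Halving a bound on the gap and accepting any sufficiently good atom come from lazy Frank--Wolfe \cite{Lazy}. Uniform subsampling of atoms is studied in \cite{KPA}, where the cheaper steps are offset by a proportionally larger number of them. Doubling the weights of violators, and comparing the total weight with that of an optimal solution, is Clarkson's method \cite{Clarkson}. Quantum work is shared among many samples in \cite{Hamoudi,Bouland}. Running a cheap test before an expensive one is the idea behind variable-time search \cite{Amb}. What we add is the multiscale schedule of Algorithm~\ref{alg:halve}, in which the decrease of $f$ pays both for the growth of the weights and for their evaluation.

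For matrices, sampling rows by squared length is due to \cite{FKV}. Alternating a spectral filter with tomography to increase an overlap appears in \cite{CGW}. What we add is the use of compressed coordinates with widening filters, and the resulting tight bound. The lower bounds of \cite{Childs,Aug2} count queries for convex optimization. Theorem~\ref{thm:Vlow} counts gates, and applies in a regime where few queries suffice.

\section{Proof Details}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:score}}

Let $v=\ip{\nabla f(x),x-a_i}$. Convexity and \eqref{eq:curv} give
\[
f(x)-\sigma v\le f((1-\sigma)x+\sigma a_i)\le f(x)-\sigma v+\sigma^2/2.
\]
Thus $v-\eps/8\le u_i(x)\le v$. To compute the score, add $\sigma a_i$ to the register, query $U_f$, and do the arithmetic. Then undo the query and the addition. \qed

The point registers are restored after every score evaluation. The reflections used in Fact~\ref{f:amp} therefore need only act on the polylogarithmic workspace.

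\subsection{Proof of Lemma~\ref{lem:halve}}

We have $8/\sqrt h\le2^J<16/\sqrt h$. In particular $2^j\beta\le1$ for all $j\le J$, so the algorithm is well defined.

\emph{One step.} Let $x$ have gap at most $h$, and let $u=u_i(x)>0$. By \eqref{eq:curv} and \eqref{eq:score}, a step of size $\gamma$ toward $a_i(x)$ lowers $f$ by at least $\gamma u-\gamma^2/2$. If $u>2$, then $\gamma=1$ would lower $f$ by more than $1\ge h$, which is impossible. So $u\le2$, and $\gamma=u/2$ lowers $f$ by at least $u^2/4$. It follows that the gap never increases, and that every move gains at least $\tau_0^2/4=h^2/256$. It also follows that, at every iterate and for every $i$,
\begin{equation}\label{eq:top}
u_i(x)\le2\sqrt h\le2\tau_J.
\end{equation}

\emph{The weights grow slowly.} Let $x_t$ be the iterate at the start of step $t$, and put $V_{j,t}=V_j(x_t)$. Let $q_t$ be the law of the index drawn in step $t$, conditional on the past. An index in $V_{j,t}$ gains at least $\tau_j^2/4$, and the total gain is at most $h$. Hence, for each $j$,
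\begin{equation}\label{eq:budget}
\sum_{t=1}^K\E\,q_t(V_{j,t})\le\frac{4h}{\tau_j^2}=\frac{2^8}{4^jh}.
\end{equation}
The uniform draw has probability at least $1/2$. So, with the weights in force at the start of step $t$, every set $V\subseteq[N]$ satisfies
\[
\frac{w_j(V)}{W_j}\le2^{j+3}q_t(V),\qquad |V|\le2Nq_t(V).
\]
With conditional probability $2^j\beta$, the point $x_t$ is appended to $\cL_j$. This multiplies $W_j$ by $1+w_j(V_{j,t})/W_j$ and adds $|V_{j,t}|$ to $Z_j$. Using $\ln(1+s)\le s$ and \eqref{eq:budget}, we obtain
\[
\E\ln\frac{W_j}N\le2^j\beta\cdot2^{j+3}\cdot\frac{2^8}{4^jh}=1,\qquad
\E Z_j\le2^j\beta\cdot2N\cdot\frac{2^8}{4^jh}=2^{-j-2}N.
\]
Also $\E R_j=2^j\beta K\le2^{j+1}\Lambda$ and $\E n_j=2^{-j-2}K$.

\emph{A large gap forces growth.} Write a minimizer as $x^*=\sum_i\lambda_ib_i$, where $\lambda$ is a probability vector and $b_i\in\operatorname{conv}\cA_i$. If $x_t$ has gap above $h/2$, then \eqref{eq:score} and convexity give
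\[
\sum_i\lambda_iu_i(x_t)\ge\ip{\nabla f(x_t),x_t-x^*}-\eps/8\ge3h/8.
\]
Every real $u\le2\tau_J$ satisfies $\sum_j\tau_j\mathbf 1[u\ge\tau_j]\ge u-\tau_0$. This is clear for $u<\tau_0$. Otherwise, let $l\le J$ be largest with $\tau_l\le u$. Then the sum equals $2\tau_l-\tau_0$, and $u\le2\tau_l$.

By \eqref{eq:top}, this inequality applies to every $u_i(x_t)$. Averaging with weights $\lambda$ gives $\sum_j\tau_j\lambda(V_{j,t})\ge h/4$, that is,
\begin{equation}\label{eq:growth}
\sum_j2^j\lambda(V_{j,t})\ge2.
\end{equation}

Consider $\Phi=\sum_j\sum_i\lambda_ic_j(i)$. It starts at zero and never decreases. By \eqref{eq:growth}, its conditional expected increase is at least $2\beta$ whenever the gap exceeds $h/2$. Let $P$ be the probability that the final gap exceeds $h/2$. On that event all earlier gaps do too, so at the end $\E\Phi\ge2\beta KP\ge2\Lambda P$. On the other hand, $c_j(i)\le\log_2W_j$ gives
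\[
\E\Phi\le(J+1)(\log_2N+\log_2e)\le\Lambda/2.
\]
Hence $P\le1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Fix $j$ and drop it from the notation. Let $y_1,y_2,\dots$ be the checkpoints, and put $V_s=V_j(y_s)$. Let $c_{<s}(i)$ be the number of $s'<s$ with $i\in V_{s'}$. Define
\[
\Delta_0(i)=1,\qquad \Delta_s(i)=\mathbf 1[i\in V_s]\,2^{c_{<s}(i)}\quad(s\ge1).
\]
At any time, $w$ is the sum of $\Delta_0$ and the $\Delta_s$ of the existing checkpoints. Each $\Delta_s$ is fixed once $y_s$ is appended. Put $D=\log_2N$ and $\zeta=1/(4(D+1))$.

\emph{Interval sums.} For $s\ge1$ and a dyadic interval $I\subseteq[N]$, we claim that $\Delta_s(I)$ can be estimated within a factor $e^{\pm\zeta}$ at cost
\begin{equation}\label{eq:interval}
\tO\big(\sqrt{|I|}+s\sqrt{|V_s\cap I|}\big).
\end{equation}
Membership in $V_s$ costs one score evaluation. So Fact~\ref{f:amp}(a) estimates $m=|V_s\cap I|$ within $e^{\pm\zeta/2}$ at cost $\tO(\sqrt{|I|})$. If $m=0$, return zero.

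Otherwise, Fact~\ref{f:amp}(b) prepares the uniform superposition on $V_s\cap I$ at cost $\tO(\sqrt{|I|/m})$. Computing $c_{<s}(i)$ on this state costs a further $\tO(s)$. For each $c\le c_{\max}$, the probability $\pi_c$ of the value $c$ is either zero or at least $1/m$. By Fact~\ref{f:amp}(a), all the $\pi_c$ can be estimated within $e^{\pm\zeta/2}$ at total cost $\tO(\sqrt m(\sqrt{|I|/m}+s))$. Since $\Delta_s(I)=m\sum_c2^c\pi_c$, the claim follows.

\emph{Sampling.} When $y_s$ is appended, estimate $\Delta_s([N])$. To draw a sample, first choose $s\ge0$ in proportion to these estimates, using stored prefix sums and $\Delta_0([N])=N$. If $s=0$, return a uniform index. Otherwise descend the tree of dyadic intervals, choosing each child in proportion to its estimated $\Delta_s$-weight. Each estimate is computed when it is first needed and is then stored classically.

Suppose all estimates are within tolerance. Whatever their values, each of the at most $D+1$ choices has conditional probability at least $e^{-2\zeta}$ times its ideal value. So $i$ is returned with probability at least $e^{-1/2}w(i)/W\ge w(i)/(2W)$.

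\emph{Cost.} Fix a depth in the tree. At most $R+2n$ pairs $(s,I)$ are ever estimated at that depth, and intervals belonging to the same $s$ are disjoint. Over these pairs, therefore, $\sum|I|\le RN$ and $\sum|V_s\cap I|\le Z$. By Cauchy--Schwarz, the costs \eqref{eq:interval} add up to
\[
\tO\big(\sqrt{R+2n}\,(\sqrt{RN}+R\sqrt Z)\big).
\]
Sum over the $D+1$ depths, and add $\tO(n)$ for the classical descents. \qed

\subsection{Proofs of Theorem~\ref{thm:V} and Corollary~\ref{cor:group}}

Let $x$ be the initial atom. Maximum finding costs $\tO(\sqrt N)$, and we let it fail with probability at most $p/2$. On success, \eqref{eq:score} and convexity give $u_i(x)\ge f(x)-f^*-\eps/8$. By \eqref{eq:curv} with $\gamma=1$, the new gap is at most $1/2+\eps/8\le1$.

Consider a run of \textsc{Halve} that starts with gap at most $h$. We first analyze an ideal version. It has no budget, and any interval estimate that misses its tolerance or its cost bound is replaced by the exact value. Its samplers are always valid, so Lemma~\ref{lem:halve} applies.

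Apply Markov's inequality, with factor $\Gamma=32(J+1)$, to the $4(J+1)$ nonnegative quantities in that lemma. With probability at least $3/4-1/8$, the final gap is at most $h/2$ and, for every $j$,
\[
c_j(i)\le c_{\max}:=\log_2N+2\Gamma,\qquad Z_j=\tO(2^{-j}N),\qquad R_j=\tO(2^j),\qquad n_j=\tO(2^{-j}/h).
\]
These quantities never decrease, so the bounds then hold throughout the run. Since $4^j\le256/h$, we have $R_j+n_j=\tO(2^{-j}/h)$. By Lemma~\ref{lem:sample}, scale $j$ costs
\[
\tO\Big(\sqrt{2^{-j}/h}\cdot\sqrt{2^jN}+1/h\Big)=\tO\big(\sqrt{N/h}+1/h\big).
\]
There are $J+1=\tO(1)$ scales and $K=\tO(1/h)$ steps. The resulting total is the budget used in Algorithm~\ref{alg:main}. It does not include the writing of iterates.

Couple the real run with the ideal one until the first replacement. Only polynomially many estimates are requested. So we can arrange that, with probability at least $7/8$, no replacement occurs while all counts are at most $c_{\max}$. The real run therefore reaches gap $h/2$ within its budget with probability at least $1/2$.

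Moves use the deterministic scores, so they never increase $f$, even in a failed run. There are at most $\log_2(2k)$ values of $h$. The repetitions make all of them succeed except with probability $p/2$. The last value has $h/2\le\eps$, which proves correctness. Summing the budgets gives $\tO(\sqrt{Nk}+k)$ score evaluations and other operations.

On the success event, all repetitions at level $h$ together gain at most $h$. They therefore make at most $256/h$ moves, and there are $O(k)$ moves in total. On the $\ell_1$ ball or the simplex, each move adds at most one coordinate to the support. Preparing a new iterate for Lemma~\ref{lem:score} takes one query and $\tO(k)$ operations. A checkpoint simply retains the register of its iterate. Since $N=O(d)$, Theorem~\ref{thm:V} follows.

For Corollary~\ref{cor:group}, every atom has $\|a\|_1\le g$, and every $x\in\cD$ has $\|x\|^2\le g$. Take forward differences with step $\sigma$ along $x$ and along each coordinate of group $i$. They approximate $\ip{\nabla f(x),x}$ within $L\sigma g/2$, and each partial derivative within $L\sigma/2$. This gives an affine function $\ell(a)$ that is within $L\sigma g$ of $\ip{\nabla f(x),x-a}$ on $\cA_i$.

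Let $a_i(x)$ maximize $\ell$ on $\cA_i$; the equality case of H\"older's inequality gives it explicitly. Put $u_i(x)=\ell(a_i(x))-L\sigma g$. With $\sigma=\eps/(16Lg)$, this rule satisfies \eqref{eq:score} and costs $O(g)$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:Vlow}}

Let $\alpha\in(0,1)$ be a small constant, and put $m=\lfloor\alpha/(8\eps)\rfloor\le d/2$. Choose $c$ so small that $\alpha m\ge1$. For $z\in\{0,1\}^d$ of Hamming weight $m$, define
\[
f_z(x)=\tfrac12\|x-z/m\|^2=\tfrac12\|x\|^2-\ip{z,x}/m+1/(2m).
\]
Its minimum is zero on both domains. Round an $\eps$-optimal point at the threshold $1/(2m)$ to get $\hat z\in\{0,1\}^d$. Each wrong bit contributes at least $1/(8m^2)$ to $f_z$. So $\hat z$ has at most $8\eps m^2\le\alpha m$ errors.

\emph{Simulation with bit queries to $z$.} Attach to each point register an extra register that holds $\ip{z,x}$, where $x$ is the content of the point register. Initially both are zero. We maintain this relation coherently and exactly, as follows.
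\begin{itemize}
\item A query to $U_f$ or its inverse needs no bit query, because $f_z(x)$ is a known function of $x$ and $\ip{z,x}$.
\item For an addressed addition at $i$, query $z_i$ and subtract $z_ix_i$ from the extra register. Apply the gate, add the new value of $z_ix_i$, and uncompute $z_i$. This takes two bit queries.
\item Any other gate on a point register acts on classically known cells, and is treated in the same way. Each bit $z_i$ needed for this is queried only once and then stored.
\end{itemize}
The extra registers are functions of the computational basis state, so they do not change measurement probabilities. We obtain $\hat z$ with at most $Q$ bit queries, where $Q$ is the worst-case value of $2n_{\rm add}+n_{\rm co}$.

\emph{The cost of learning $z$.} Given $\hat z$ with at most $\alpha m$ errors, all the errors can be found with $O(\sqrt{\alpha md})$ further queries \cite{BCWZ}. This recovers $z$ with probability at least $0.6$.

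Now consider the graph on strings of weight $m$ whose edges exchange a one and a zero. Its adjacency matrix has norm $m(d-m)$. The edges that change a fixed bit form a biregular bipartite graph with degrees $m$ and $d-m$, whose adjacency matrix has norm $\sqrt{m(d-m)}$. By the spectral adversary bound (see \cite{HLS}), recovering $z$ takes at least a constant times the ratio of these norms. Therefore
\[
Q+O(\sqrt{\alpha md})\ge\Omega(\sqrt{md}),
\]
with absolute implied constants. For small enough $\alpha$, this gives $Q=\Omega(\sqrt{md})=\Omega(\sqrt{d/\eps})$. \qed

\subsection{Proof of Theorem~\ref{thm:M}}

Let $A=M/\|M\|_F$, so that $\|A\|=\rho^{-1/2}$. The inner product of $U_{\rm row}\ket i\ket0$ and $(U_{\rm norm}\ket0)\ket j$ is $A_{ij}$. Hence $A$ is encoded at cost $\tO(1)$. Put $\omega=c_0\delta/\log^3(2d/\delta)$, where $c_0$ is a small absolute constant.

\emph{Step 1: locate the top of the spectrum.} The two oracles prepare
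\[
\sum_{i,j}A_{ij}\ket i\ket j=\sum_l\sigma_l(A)\ket{u_l}\ket{v_l},
\]
where $u_l,v_l$ are the singular vectors. Apply the filter of Fact~\ref{f:qsvt}(c) to the second register. The result is zero if $\|A\|\le a$, and has norm at least $b$ if $\|A\|\ge b$. Amplitude estimation thus certifies either $\|A\|>a$ or $\|A\|<b$, in time $\tO(1/(b(b-a)))$.

Use this test with $a=b/2$ and $b=1,\frac12,\dots$ until it locates $\|A\|$ within a factor of four. Then trisect the remaining interval repeatedly. In time $\tO(\rho/\omega)$ we obtain $\alpha\le1$ with $(1-\omega/2)\alpha\le\|A\|\le\alpha$.

Let $H=A^\top A/\alpha^2$. Then $0\preceq H\preceq I$, and its top eigenvalue is at least $1-\omega$. Let $E_w$ be the span of its eigenvectors with eigenvalue at least $1-w$. For $0<w<w'<1$, Fact~\ref{f:qsvt}(c) gives a function $F_{w,w'}$ of $H$ such that
\[
0\preceq F_{w,w'}\preceq I,\qquad F_{w,w'}=I\text{ on }E_w,\qquad \operatorname{range}F_{w,w'}\subseteq E_{w'}.
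\]
The thresholds $\alpha\sqrt{1-w}$ and $\alpha\sqrt{1-w'}$ differ by at least $\alpha(w'-w)/2$. So $F_{w,w'}$ is encoded at cost $\tO(\sqrt\rho/(w'-w))$.

\emph{Step 2: compressed coordinates.} Measure $U_{\rm norm}\ket0$ independently $m$ times, obtaining $i_1,\dots,i_m$. Let $B\in\R^{d\times m}$ have columns $M_{i_l}^\top/(\alpha\sqrt m\,\|M_{i_l}\|)$. Then $BB^\top$ is the average of $m$ independent positive semidefinite matrices, each with mean $H$ and norm $\alpha^{-2}\le\rho$. The matrix Bernstein inequality \cite{Tropp} gives
\[
\Pr\big[\|BB^\top-H\|>1/16\big]\le2d\,e^{-\Omega(m\alpha^2)}.
\]
Take $m\ge16$ to be a power of four, of order $\alpha^{-2}\log(2d)$, so that this probability is at most $0.01$. Assume from now on that $\|BB^\top-H\|\le1/16$. Then
\begin{equation}\label{eq:B}
\|B\|\le2,\qquad \|B^\top y\|\ge\|y\|/2\quad\text{for all }y\in E_{1/2}.
\end{equation}
To encode $\alpha B$, use $\ket l$ to prepare row $i_l$ in a second register, and project the first register onto the uniform state. By Fact~\ref{f:qsvt}(a), $B$ is encoded at cost $\tO(\sqrt\rho)$.

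Put $P=F_{1/2,3/4}$, $Q=I-F_{3/4,7/8}$ and $G=BB^\top+Q$. We have $PQ=0$ and $H+Q\succeq I/8$, so $I/16\preceq G\preceq3I$. Thus $PB$ and $B^\top G^{-1}$ are encoded at cost $\tO(\sqrt\rho)$, and
\[
(PB)(B^\top G^{-1})=P(G-Q)G^{-1}=P.
\]
Suppose $y\in E_{1/2}$ has norm at most $3$ and is encoded at cost $T$, and let $\eta\le1$. Apply Fact~\ref{f:tomo} to $B^\top G^{-1}y\in\R^m$ with error $\eta/2$. Since $Py=y$, this gives a classical vector $c$ with
\begin{equation}\label{eq:compress}
\|c\|=O(1),\qquad\|PBc-y\|\le\eta,\qquad\text{in time }\tO\big((T+\sqrt\rho)\rho/\eta\big).
\end{equation}

\emph{Step 3: reach constant overlap.} Let $\ell=\log_2(\sqrt m/2)$. For $0\le l\le\ell$, put
\[
F_l=F_{(l+1)\omega,(l+2)\omega},\qquad \theta_l=2^l/(4\sqrt m).
\]
For small $c_0$ we have $w_0:=(\ell+2)\omega\le1/8$. We construct classical unit vectors $b_l\in\R^m$ with $\|F_lBb_l\|\ge\theta_l$.

Let $b_0$ have independent random entries $\pm1/\sqrt m$. The top eigenvector $v_1$ of $H$ lies in $E_\omega$, so $\|F_0Bb_0\|\ge|X|$, where $X=\ip{B^\top v_1,b_0}$. By \eqref{eq:B}, $\E X^2\ge1/(4m)$. Also $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives $|X|\ge\theta_0$ with probability at least $3/16$.

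Given $b_l$ with $l<\ell$, write $\theta=\theta_l\le1/16$, $y=F_lBb_l$ and $z=B^\top y$. The vector $z$ is encoded at cost $\tO(\sqrt\rho/\omega)$, and $\|z\|\ge\|y\|/2\ge\theta/2$. Divide $[m]$ into blocks of size $q=256m\theta^2=16\cdot4^l$, which divides $m$.

By measuring the encoding of $z$, we can sample a block $I$ with probability $\|z_I\|^2/\|z\|^2$. This takes $\tO(\theta^{-2})=\tO(m)$ trials. Blocks with $\|z_I\|^2<q\|z\|^2/(4m)$ have total probability at most $1/4$. So logarithmically many samples include, with high probability, a block with
\[
\|z_I\|\ge8\theta\|z\|\ge4\theta\|y\|.
\]
For each sampled block, estimate $z_I$ to error $\theta^2\le\theta\|y\|$. By Fact~\ref{f:tomo}, this takes $\tO(q/\theta^2)=\tO(m)$ uses of the encoding.

Let $\hat z$ be the longest estimate, extended by zeros outside its block, and put $b_{l+1}=\hat z/\|\hat z\|$. Then $\|\hat z\|\ge3\theta\|y\|$, and hence $\ip{b_{l+1},z}\ge\|\hat z\|-\theta\|y\|\ge2\theta\|y\|$. Since $F_{l+1}y=y$,
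\[
\|F_{l+1}Bb_{l+1}\|\ge\frac{\ip{y,Bb_{l+1}}}{\|y\|}=\frac{\ip{z,b_{l+1}}}{\|y\|}\ge2\theta=\theta_{l+1}.
\]
The $\ell$ rounds take time $\tO(m\sqrt\rho/\omega)=\tO(\rho^{3/2}/\delta)$. They yield $y_0=F_\ell Bb_\ell\in E_{w_0}$, which satisfies $1/8\le\|y_0\|\le2$ and is encoded at cost $\tO(\sqrt\rho/w_0)$.

\emph{Step 4: widen the filter.} Put $w_n=4^nw_0$ and $\eta_n=2^{-n}/64$. Suppose $w_n\le1/8$, and $y_n\in E_{w_n}$ is encoded at cost $\tO(\sqrt\rho/w_n)$. Apply \eqref{eq:compress} to $y_n$ with error $\eta_n$, and use the resulting $c$ to define
\[
y_{n+1}=F_{w_n,w_{n+1}}PBc.
\]
This takes time $\tO(\rho^{3/2}/(w_n\eta_n))=\tO(\rho^{3/2}/\delta)$. The vector $c$ is classical, so $y_{n+1}$ is encoded at cost $\tO(\sqrt\rho/w_{n+1})$, without using any earlier filter.

The filter $F_{w_n,w_{n+1}}$ fixes $y_n$. Hence $y_{n+1}-y_n$ lies in $E_{w_{n+1}}$ and has norm at most $\eta_n$. As $\sum_n\eta_n\le1/32$, every $y_n$ has norm between $3/32$ and $3$. Define the seminorm $|y|_*=\sqrt{y^\top(I-H)y}$. It is at most $\|y\|$ everywhere, and at most $\sqrt w\,\|y\|$ on $E_w$. Therefore
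\[
|y_0|_*\le2\sqrt{w_0},\qquad |y_{n+1}-y_n|_*\le\sqrt{w_{n+1}}\,\eta_n=\sqrt{w_0}/32.
\]
Stop at the first index $n_*$ with $w_{n_*}>1/8$. The vector $y_{n_*}$ is encoded at cost $\tO(\sqrt\rho)$.

\emph{Step 5: read out the vectors.} Apply Fact~\ref{f:tomo} to $y_{n_*}\in\R^d$ with error $\sqrt{w_0}/32$. This takes time $\tO(d\sqrt{\rho/\delta})$. The estimate $\hat y$ satisfies $\|\hat y\|\ge1/16$ and $|\hat y|_*\le(2+(n_*+1)/32)\sqrt{w_0}$. For $v=\hat y/\|\hat y\|$ we get
\[
1-v^\top Hv\le(n_*+33)^2w_0\le\delta/4.
\]
The last inequality holds for small $c_0$, because $w_0=O(\omega\log(2d))$ and $n_*=O(\log(1/\omega))$. In particular, $\|Av\|\ge(1-\delta/4)\alpha$.

The vector $Av/\alpha$ has norm at least $3/4$ and is encoded at cost $\tO(\sqrt\rho)$. Estimate it to error $\sqrt\delta/4$, again in time $\tO(d\sqrt{\rho/\delta})$, and normalize the result to get $u$. The angle between $u$ and $Av$ is acute and has sine at most $\sqrt\delta/3$. Thus
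\[
u^\top Av\ge(1-\delta/9)(1-\delta/4)\alpha\ge(1-\delta/2)\|A\|.
\]

Steps 2--5 succeed together with probability at least $1/8$. Repeat them $O(\log(2/p))$ times, cutting off each run at its time bound. For each pair produced, estimate $u^\top Av$ within $\delta\alpha/8$ by a Hadamard test and Fact~\ref{f:amp}(a), in time $\tO(d+\sqrt\rho/\delta)$. Keeping the best pair loses at most $\delta\alpha/4\le\delta\|A\|/2$. This proves \eqref{eq:pair}, and adding the costs of the five steps gives the stated time. \qed

\subsection{Proof of Theorem~\ref{thm:Mlow}}

\emph{An information bound.} Let $z$ be uniform on $\{\pm1\}^b$. Consider oracles $U_z$ on $O(\log d)$ qubits with $\|U_z-U_0\|\le\theta\le2$, where $U_0$ is fixed and $1/\theta\le\operatorname{poly}(d/\delta)$. Suppose an algorithm outputs, with probability at least $2/3$, a string within Hamming distance $b/4$ of $z$ or of $-z$. We claim that, for large $b$, its number of calls is
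\begin{equation}\label{eq:info}
\Omega\big(b/(\theta\log(d/\delta))\big).
\end{equation}

Let $\mathsf Z$ be a classical register holding $z$. Let $\mathsf Q$ be the query register, including any control qubit, and let $\mathsf W$ be the rest of the memory. Writing $S$ for von Neumann entropy,
\[
I(\mathsf Z:\mathsf{QW})=I(\mathsf Z:\mathsf W)+S(\mathsf Q|\mathsf W)-S(\mathsf Q|\mathsf{WZ}).
\]
Compare one call to $U_z$ with a call to $U_0$, which leaves the left side unchanged. The two resulting states have the same marginal on $\mathsf{ZW}$, and their trace distance is at most $t=\min\{1,\theta\}$. By the Alicki--Fannes--Winter inequality \cite{Winter}, each of the two conditional entropies differs by at most
\[
2t\log\dim\mathsf Q+(1+t)h_2\big(t/(1+t)\big)=O(\theta\log(d/\delta)),
\]
where $h_2$ is the binary entropy. The same holds for inverse and controlled calls. All other operations are independent of $z$, so they cannot increase the mutual information.

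A fixed output is correct for at most a fraction $2^{1-(1-h_2(1/4))b}$ of the strings $z$. By Fano's inequality, the final mutual information is therefore $\Omega(b)$. This proves \eqref{eq:info}.

\emph{What an update reveals.} Condition \eqref{eq:pair} implies $\|Mv\|^2\ge(1-2\delta)\sigma_1^2$. If $v_1$ is the top right singular vector, then also $\|Mv\|^2\le\sigma_1^2-(\sigma_1^2-\sigma_2^2)(1-\ip{v,v_1}^2)$. Hence, when $\sigma_1>\sigma_2$,
\begin{equation}\label{eq:close}
\min_\pm\|v\pm v_1\|^2\le2(1-\ip{v,v_1}^2)\le\frac{4\delta\sigma_1^2}{\sigma_1^2-\sigma_2^2}.
\end{equation}

We use two families of matrices, padded with zeros to size $d\times d$. Each depends on a parameter $\kappa\le1$ and on $s=z/\sqrt b$. In each family all nonzero rows have the same norm, so $U_{\rm norm}$ can be chosen independently of $z$.

Let $U_0$ be a row oracle for $\kappa=0$. Define $U_z$ by following $U_0$ with a plane rotation, controlled on $i$, that takes normalized row $i$ at $\kappa=0$ to the actual normalized row. Then $\|U_z-U_0\|$ is the largest distance between corresponding normalized rows. The nonzero rows at $\kappa=0$ have norm at least one, so this distance is at most twice the change in an unnormalized row.

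\emph{First family.} Take $b=r$, $\kappa=32\delta$ and $M=I_r+\kappa ss^\top$. Each row changes by $\kappa/\sqrt r$, so we may take $\theta=2\kappa/\sqrt r$. Here $\sigma_1=1+\kappa$, $\sigma_2=1$ and $v_1=s$. The right side of \eqref{eq:close} is at most $8\delta/\kappa=1/4$. Each wrong sign contributes at least $1/b$ to the squared distance. So the signs of the first $b$ coordinates of $v$ agree with $z$ or $-z$ in all but $b/4$ places. By \eqref{eq:info}, the algorithm needs $\Omega(r^{3/2}/(\delta\log(d/\delta)))$ calls.

\emph{Second family.} Take $n=\min\{r,\lfloor d/2\rfloor\}$, $b=d-n$ and $\kappa=12\sqrt\delta$. Let $o\in\R^n$ have all entries equal to $1/\sqrt n$, and put
\[
M=\big[\,I_n+oo^\top\quad \kappa\,os^\top\,\big].
\]
Each row changes by $\kappa/\sqrt n$, so we may take $\theta=2\kappa/\sqrt n$. Since $MM^\top=I_n+(3+\kappa^2)oo^\top$, we have $\sigma_1^2=4+\kappa^2\le5$, $\sigma_2=1$ and $v_1=(2o,\kappa s)/\sigma_1$.

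The right side of \eqref{eq:close} is at most $20\delta/3$. Each wrong sign among the last $b$ coordinates contributes at least $\kappa^2/(5b)$ to the squared distance. So there are at most $100\delta b/(3\kappa^2)\le b/4$ wrong signs. Since $b\ge d/2$ and $n=\Theta(r)$, the bound \eqref{eq:info} gives $\Omega(d\sqrt{r/\delta}/\log(d/\delta))$ calls.

Both families have rank at most $r$. The larger of the two lower bounds is at least half their sum, which proves the theorem. \qed

\end{document}
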